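# A Sharp Criterion for Factored Monitoring of Dynamic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a large dynamic system is monitored by keeping a separate belief about each of its parts. Boyen and Koller (1999) bounded the error of one projection step of this algorithm in terms of the mixing rates of the system. They left open how to pass from that bound to the distance from the exact belief state. In this paper, we arrange the mixing rates in an *influence matrix*. If its spectral radius is below one, we bound the expected true error of each part, uniformly in time, for any number of parts and arbitrary local sensors, and with no positivity assumption. The constant in the bound is optimal. So is the threshold: every matrix of spectral radius above one admits a system whose error grows exponentially. We also find the exact worst-case projection error, and we extend the analysis to conditional and sparse interaction.

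## Introduction

Picture an operator who follows the condition of a large network of machines. Each machine mostly runs on its own, is occasionally affected by its neighbors, and is seen through an imperfect sensor. A dynamic Bayesian network (DBN) describes such a system compactly, but the exact *belief state*, the distribution of the current state given the evidence, is generally too large to store.

The algorithm of Boyen and Koller (1998), hereafter BK, stores one distribution per cluster of variables and discards the dependence between clusters after each transition. Its error stays bounded if the process mixes and a certain *implicit projection error* is bounded. That quantity, however, refers to the unknown exact belief state.

Boyen and Koller (1999), hereafter BK99, therefore studied a substitute: the *projection error* measured under the algorithm's own distribution. For two disjoint groups of variables, with mixing rates $\gamma_{12},\gamma_{21}$ between them, their Theorem 5 gives
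$$I[G_1';G_2']\le 3\ln|\mathrm{dom}(G_1\cup G_2)|\,\bigl(1-\min[\gamma_{12},\gamma_{21}]\bigr).\tag{1}$$
Their Theorems 7–9 extend this to overlapping groups and occasional strong interactions. The connection to the true error was left as an intuition to be formalized.

Later guarantees use other hypotheses. Pfeffer (2006) studies approximately separable transitions. The closest results are those of Rebeschini and van Handel (2014; 2015), whose block filter is BK with disjoint clusters. They bound its local total variation error uniformly in time and dimension. They require transition densities bounded above and below, and interactions that change these densities by a factor sufficiently close to one. This excludes, for example, a machine that can be infected only by an infected neighbor, however rarely that happens. Rimella and Whiteley (2022) obtain related bounds for factorial hidden Markov models, and Zhang et al. (2026) give finite-horizon entropy bounds for mean-field diffusions.

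We bound the true error using only mixing rates and domain sizes, which are the data of BK99. Our main results, Theorems 5 and 6, show that the spectral radius of a matrix of these rates separates bounded error from exponential divergence. Below the threshold, each cluster has an explicit bound. Above it, the true error can diverge while the projection error stays bounded. Along the way we replace (1) by an exact worst-case formula for any number of clusters.

We then consider the other two architectures of BK99. For clusters that share a slowly changing variable, we bound the true error conditional on that variable, and show that slowness does not make the error in the variable itself small. For sparse interaction, we bound the true error of an algorithm that merges and splits clusters in response to the evidence.

## Factored monitoring in DBNs

We first fix the model and the algorithm. All variables have finite domains, and logarithms are natural. We write $D$, $H$ and $I$ for KL divergence, entropy and mutual information, and use their standard properties (Cover & Thomas 1991). Total variation distance, with values in $[0,1]$, is written $\|\cdot\|$.

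The state $X=(X_1,\dots,X_m)$ consists of disjoint clusters, and $h_i=\ln|\mathrm{dom}\,X_i|$. A subscript $J$ restricts a state or distribution to the clusters in $J$, and $-J$ denotes the complement. A prime denotes the next time slice. As in BK99, edges within a time slice stay within a cluster, so the transition model is
$$P(x'\mid x)=\prod_i P_i(x_i'\mid x).$$
If $X\sim\mu$, then $\mu P$ and $\mu P_i$ denote the laws of $X'$ and $X_i'$.

After each transition we observe $Y_i\sim g_i(\cdot\mid X_i)$ for every $i$, independently given the new state. The sensors $g_i$ are arbitrary. They may reveal some variables exactly, or reveal nothing.

Let $\mu^{(t)}$ be the exact belief state. The BK algorithm maintains a product distribution $\pi^{(t)}$. From $\pi$ it forms $\varphi=\pi P$, projects to $\psi=\bigotimes_i\pi P_i$, and conditions $\psi$ on the evidence. We assume $\mu^{(0)}\ll\pi^{(0)}$. Every step preserves this relation, so the divergences below are finite.

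**Definition 1** The *projection error* of a step is $D[\varphi\|\psi]$. The *true error* at time $t$ is $D[\mu^{(t)}\|\pi^{(t)}]$.

**Definition 2** (BK99) If $Z$ is generated from $(V,W)$, the *mixing rate* of $V\to Z$ is
$$\gamma[V\to Z]=1-\max_{v,\bar v,w}\|P(Z\mid v,w)-P(Z\mid\bar v,w)\|.$$
We abbreviate $\gamma_{ij}=\gamma[X_i\to X_j']$.

## Measuring interaction

We describe all the interactions by one matrix, which removes the need for a hierarchy of groups.

**Definition 3** A matrix $A=(a_{ij})\in[0,1]^{m\times m}$ is an *influence matrix* for the system if, for all $i$ and $x\ne\bar x$,
$$\|P_i(\cdot\mid x)-P_i(\cdot\mid\bar x)\|\le\max\{a_{ij}:x_j\ne\bar x_j\}.$$

The mixing rates always supply one. Take $a_{ii}=1-\gamma[X\to X_i']$. For $j\ne i$, take $a_{ij}=1-\gamma[X_{-i}\to X_i']$ if cluster $j$ contains a parent of $X_i'$, and $a_{ij}=0$ otherwise. Matrices of influences go back to Dobrushin (1970), whose version corresponds to a sum in place of our maximum.

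Let $U_1,\dots,U_m$ be independent and uniform on $(0,1)$, and independent of the state. Define the *read sets*
$$R_i=\{j:a_{ij}>U_i\},$$
so that $j\in R_i$ with probability $a_{ij}$. A *reading system* is one in which $X_i'$ is a function of $(R_i,X_{R_i})$, with fresh read sets at each step. It has influence matrix $A$, because two inputs give different outputs only if $R_i$ contains a coordinate where they differ. Random reading of this kind is familiar from Kalikow (1990).

The following lemma says that a general system transmits no more information than its read sets would.

**Lemma 1** *Let $K$ be a conditional distribution with input $(x_1,\dots,x_n)$. Suppose that $a_1,\dots,a_n\in[0,1]$ satisfy $\|K(\cdot|x)-K(\cdot|\bar x)\|\le\max\{a_j:x_j\ne\bar x_j\}$ for all $x\neq\bar x$. Let $R=\{j:a_j>U\}$ with $U$ uniform. Then, for all $\nu\ll\sigma$,*
$$D[\nu K\|\sigma K]\le E_R\,D[\nu_R\|\sigma_R].$$

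The case $n=1$ is due to Cohen et al. (1993). Polyanskiy and Wu (2017) interpret such inequalities as comparisons with erasure channels, and prove two-level versions in which one input is retained in full. The reduction by an integral formula below is standard (Cohen, Kemperman, & Zbăganu 1998). The additional ingredient is a decomposition into layers.

**Proof** Order the inputs so that $a_1\ge\dots\ge a_n$, and set $a_{n+1}=0$. Then $R=\{1,\dots,k\}$ with probability $a_k-a_{k+1}$ for $1\le k\le n$, and $R$ is empty otherwise.

Fix an output event $S$ and put $f(x)=K(S|x)$. Let $f_k^+$ and $f_k^-$ be the maximum and minimum of $f$ over completions of the prefix $x_{\le k}$. By hypothesis, $f_k^+-f_k^-\le a_{k+1}$. Define
$$\ell_0=f_0^-,\qquad \ell_k=\max\{\ell_{k-1},\,f_k^+-a_{k+1}\}.$$
The function $\ell_k$ depends only on $x_{\le k}$, and induction gives $\ell_k\le f_k^-\le f_k^+\le\ell_k+a_{k+1}$. In particular $\ell_n=f$. Since $f_k^+\le f_{k-1}^+\le\ell_{k-1}+a_k$, we also have
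$$0\le\ell_k-\ell_{k-1}\le a_k-a_{k+1}.$$

For $s\ge1$, put $\Delta_s(\nu,\sigma)=\sum_x(\nu(x)-s\sigma(x))_+$. Integrate $f=\ell_0+\sum_k(\ell_k-\ell_{k-1})$ against $\nu-s\sigma$. The constant contributes $(1-s)\ell_0\le0$, and layer $k$ contributes at most $(a_k-a_{k+1})\Delta_s(\nu_{\le k},\sigma_{\le k})$. Maximizing over $S$ gives
$$\Delta_s(\nu K,\sigma K)\le E_R\,\Delta_s(\nu_R,\sigma_R).$$
The same holds with $\nu$ and $\sigma$ exchanged. The claim now follows from
$$D[\nu\|\sigma]=\int_1^\infty\Bigl(\frac{\Delta_s(\nu,\sigma)}{s}+\frac{\Delta_s(\sigma,\nu)}{s^2}\Bigr)\,ds,$$
which holds because a point with masses $p$ and $q$ contributes $p\ln(p/q)-p+q$ to the integral. ∎

This determines the worst-case projection error.

**Theorem 2** *If $A$ is an influence matrix and $\pi$ is a product distribution, then*
$$D[\varphi\|\psi]\le\sum_j\beta_jH[\pi_j],\qquad \beta_j=\sum_i a_{ij}-1+\prod_i(1-a_{ij}).$$
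*For every $A$ and $\pi$, equality holds for some system, if values of zero $\pi$-probability may be added to the domains.*

**Proof** First let $X$ have any law $\mu$. If $W$ is independent of $X_i'$ given $X$, apply Lemma 1 with $\nu=\mu(\cdot|W)$ and $\sigma=\mu$, and average. This gives $I[W;X_i']\le I[W;R_i,X_{R_i}]$, where $R_i$ is independent of $(W,X)$.

The quantity $C(Z)=\sum_iH[Z_i]-H[Z]$ satisfies $C(Z)=I[Z_i;Z_{-i}]+C(Z_{-i})$. Hence replacing the coordinates $X_i'$ by $(R_i,X_{R_i})$, one at a time, never decreases it. The entropies of the independent read sets cancel, leaving
$$C(X')\le E_R\Bigl[\sum_iH[\mu_{R_i}]-H[\mu_{\cup_iR_i}]\Bigr].\tag{2}$$
For $\mu=\pi$, the left side is $D[\varphi\|\psi]$. If $N_j$ counts the read sets containing $j$, the right side is $\sum_jE[N_j-\mathbf 1_{N_j\ge1}]\,H[\pi_j]$, which is the stated bound.

Equality holds for the reading system $X_i'=(R_i,X_{R_i})$. To define it on fixed domains, add these records as new values, and treat a new value as a fixed old value whenever it is read. ∎

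For two clusters, the bound is at most
$$a_{11}(1-\gamma_{12})h_1+a_{22}(1-\gamma_{21})h_2,$$
which is at most a third of (1). Theorem 2 also handles common causes. Two machines that copy a third become dependent without influencing each other, a situation that must be excluded from (1). Here that dependence is charged to the third machine.

## Weak interaction

We now turn to the true error. The divergence between marginals is hard to propagate, since evidence about one cluster changes the exact belief about another. We therefore add to it the dependence that makes such changes possible.

**Definition 4** The *local error* of a set $J$ of clusters is
$$e_J(\mu,\pi)=D[\mu_J\|\pi_J]+I_\mu[X_J;X_{-J}].$$

Equivalently, with $X\sim\mu$,
$$e_J=E\,D[\mu(\cdot\mid X_{-J})\,\|\,\pi_J]=E\ln\frac1{\pi_J(X_J)}-H[X_J\mid X_{-J}].\tag{3}$$
The last entropy is the one underlying the erasure entropy of Verdú and Weissman (2008). The first part of the next lemma is a form of Han's (1978) inequality.

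**Lemma 3**

1. *If $J,L$ are disjoint and $\pi_{J\cup L}=\pi_J\otimes\pi_L$, then $e_{J\cup L}\le e_J+e_L$.*
2. *Let $\psi$ be a product distribution with $\mu\ll\psi$. Let $X\sim\mu$ generate evidence $Y$, and let $\mu^Y,\psi^Y$ be the conditioned distributions. Then*
$$E\,e_i(\mu^Y,\psi^Y)=e_i(\mu,\psi)-o_i,\qquad o_i=E\,D[\mu(\cdot|X_{-i})g_i\,\|\,\psi_ig_i]\ge0.$$

**Proof** In part 1, the terms $E\ln(1/\pi)$ in (3) add. The chain rule and the fact that conditioning reduces entropy give $H[X_{J\cup L}|X_{-(J\cup L)}]\ge H[X_J|X_{-J}]+H[X_L|X_{-L}]$.

In part 2, the likelihoods of the other clusters cancel once $X_{-i}$ is given. Bayes' rule therefore gives
$$\frac{\mu^Y(X_i|X_{-i})}{\psi_i^Y(X_i)}=\frac{\mu(X_i|X_{-i})}{\psi_i(X_i)}\cdot\frac{(\psi_ig_i)(Y_i)}{(\mu(\cdot|X_{-i})g_i)(Y_i)}.$$
Take logarithms and expectations. ∎

It remains to analyze transition and projection, which we do together. Define
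$$b_i=\sum_{j\ne i}\bigl(a_{ij}h_j+a_{ii}a_{ji}h_i\bigr).$$
The two terms account for information entering and leaving cluster $i$. Both vanish when the clusters do not interact.

**Lemma 4** *If $\pi$ is a product distribution, $\mu\ll\pi$, and $\psi=\bigotimes_i\pi P_i$, then*
$$e_i(\mu P,\psi)\le a_{ii}\,e_i(\mu,\pi)+\sum_{j\ne i}a_{ij}D[\mu_j\|\pi_j]+b_i.$$

**Proof** Let $X\sim\mu$ and $Z=(X_{-i},X'_{-i})$, and let $\nu_Z$ be the law of $X_i$ given $Z$. Given $Z$, the law $\nu$ of $X$ is the product of $\nu_Z$ and the point mass at $X_{-i}$. The clusters update independently given $X$, so the law of $X_i'$ given $Z$ is $\nu P_i$. By (3), convexity, and Lemma 1,
$$\begin{aligned}e_i(\mu P,\psi)&\le E\,D[\nu P_i\|\pi P_i]\le E\,D[\nu_{R_i}\|\pi_{R_i}]\\&=a_{ii}\,E\,D[\nu_Z\|\pi_i]+\sum_{j\ne i}a_{ij}\,E\ln\frac1{\pi_j(X_j)}.\end{aligned}\tag{4}$$
The equality uses that $\nu$ and $\pi$ are both products. Now $E\ln(1/\pi_j(X_j))\le D[\mu_j\|\pi_j]+h_j$, and
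$$E\,D[\nu_Z\|\pi_i]=e_i(\mu,\pi)+I[X_i;X'_{-i}\mid X_{-i}].$$

With $x_{-i}$ fixed, changing $x_i$ moves the product law of $X'_{-i}$ by at most $c=\min\{1,\sum_{j\ne i}a_{ji}\}$ in total variation. Apply Lemma 1 with one input to the point mass at $X_i$ and the distribution $\mu(\cdot|X_{-i})$, and average. This gives $I[X_i;X'_{-i}|X_{-i}]\le c\,H[X_i|X_{-i}]\le c\,h_i$. Substitution in (4) finishes the proof. ∎

We can now state the main theorem. Let $e^{(t)}$ be the vector with entries $E\,e_i(\mu^{(t)},\pi^{(t)})$, where the expectation is over evidence generated by the true system.

**Theorem 5** *For any system with influence matrix $A$, and any sensors,*
$$e^{(t+1)}\le A\,e^{(t)}+b\qquad\text{entrywise}.$$
*If the spectral radius satisfies $\rho(A)<1$, then for every time $t$ and every set $J$ of clusters,*
$$E\,D[\mu_J^{(t)}\|\pi_J^{(t)}]\le\sum_{i\in J}\bigl[A^te^{(0)}+(\mathrm{Id}-A)^{-1}b\bigr]_i.$$
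*The term $A^te^{(0)}$ tends to zero, and it vanishes if $\mu^{(0)}=\pi^{(0)}$.*

**Proof** Fix the evidence up to time $t$. Apply Lemma 4, bound $D[\mu_j\|\pi_j]$ by $e_j$, and apply Lemma 3(2) to the new evidence. Averaging over the past gives the recursion. Since $A$ is nonnegative, $e^{(t)}\le A^te^{(0)}+\sum_{s<t}A^sb$, and the sum is at most $(\mathrm{Id}-A)^{-1}b$ when $\rho(A)<1$. Finally, $D[\mu_J\|\pi_J]\le e_J\le\sum_{i\in J}e_i$ by Lemma 3(1). ∎

To interpret the bound, return to the network of machines, started from an exactly factored belief. Suppose that $h_i\le h$ and $a_{ii}\le1-\gamma$, and that the off-diagonal entries in each row and each column sum to at most $\delta<\gamma$. Then
$$E\,D[\mu_J^{(t)}\|\pi_J^{(t)}]\le|J|\,\frac{2\delta h}{\gamma-\delta}.$$
The error per machine is independent of the size of the network. By comparison, the guarantee of Boyen and Koller (1998) divides an assumed bound on the implicit error by $(\min_i\gamma_{ii}/r)^q$, where $r$ and $q$ are the inward and outward connectivities.

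Neither the threshold nor the constant in Theorem 5 can be improved. In both constructions below, the transition model does not depend on time and $\mu^{(0)}=\pi^{(0)}$.

**Theorem 6**

1. *Let $A\in[0,1]^{m\times m}$ and $1<r<\rho(A)$. There is a finite system with influence matrix $A$ and no evidence in which some cluster has $D[\mu_i^{(t)}\|\pi_i^{(t)}]\ge r^t$ for infinitely many $t$.*
2. *For every $\gamma\in(0,1)$ and $c<1$, there is a system with $a_{11}=1-\gamma$ and $\rho(A)<1$ for which*
$$\liminf_t E\,D[\mu_1^{(t)}\|\pi_1^{(t)}]>c\,[(\mathrm{Id}-A)^{-1}b]_1.$$

**Proof** *Part 1.* The idea is to make many copies of one rare bit, which the algorithm mistakes for independent rare events.

The series $\sum_T\mathrm{tr}(A^T)z^T$ equals $\sum_\lambda(1-\lambda z)^{-1}$, summed over the eigenvalues, so its radius of convergence is $1/\rho(A)$. We can therefore choose $T\ge1$ and a cluster, which we number 1, with
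$$(A^T)_{11}>r^T(1+T\ln m).$$
Put $N=m^T$. Start from the counts $(1,0,\dots,0)$ and apply the rule $X_i'=\sum_{j\in R_i}X_j$ for $T$ steps. The final count $W$ of cluster 1 satisfies $W\le N$ and $EW=(A^T)_{11}$. Since $EW=\sum_{w=1}^N\Pr[W\ge w]$ and $\sum_{w\le N}1/w\le1+T\ln m$, some integer $w$ satisfies
$$wq>r^T,\qquad\text{where } q=\Pr[W\ge w].$$
In particular $w\ge2$.

Our system follows the summation rule, with counts capped at $N$. On every $T$-th step it then sets cluster 1 to $1$ if its count is at least $w$ and to $0$ otherwise, and sets the other clusters to $0$. Initially cluster 1 equals $1$ with probability $p_0=e^{-1}N^{-2}$, and all remaining counts are $0$.

To remove the dependence on time, attach a phase modulo $T$ to each nonzero count, initially zero. A cluster that reads only zeros outputs zero. Otherwise it takes the phase of the first nonzero count it reads, applies the rule for that phase, and advances the phase. Under both the exact and the approximate beliefs, all phases present at time $t$ equal $t \bmod T$, so the counts evolve as described. This is a finite reading system, and so has influence matrix $A$.

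The true probability that cluster 1 equals $1$ at time $kT$ is $p_0q^k$. Let $p_k$ be the algorithm's probability. At each step the algorithm computes the law of an output from independent inputs. Unrolling $T$ steps therefore gives a tree with $N$ independent leaves, each equal to $1$ with probability at most $p_k$ and to $0$ otherwise. The root can equal $1$ only if at least $w$ leaves do. Hence $p_{k+1}\le(Np_k)^w$.

Since $w\ge2$, this implies $N^2p_{k+1}\le(N^2p_k)^w$, so $p_k\le\exp(-w^k)$. Consequently
$$D[\mu_1^{(kT)}\|\pi_1^{(kT)}]\ge p_0(qw)^k-\ln2,$$
which exceeds $r^{kT}$ for all large $k$.

*Part 2.* Let $X_1,X_2$ take $K$ values and start independent and uniform. With probability $\gamma$, $X_1$ is redrawn uniformly, and otherwise it is kept. For $0<\delta<1/2$, let $X_2$ copy the old $X_1$ with probability $\delta$, be redrawn uniformly with probability $\delta$, and otherwise be kept. The evidence is the value of $X_2$. We may take
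$$A=\begin{pmatrix}1-\gamma&0\\ \delta&1-\delta\end{pmatrix},\qquad[(\mathrm{Id}-A)^{-1}b]_1=\frac{(1-\gamma)\delta\ln K}{\gamma}.$$
The algorithm's belief about $X_1$ is always uniform. The probability $q_t$ that $X_1=X_2$ at time $t$ satisfies $q_{t+1}\ge(1-\gamma)(\delta+(1-2\delta)q_t)$. Thus $\liminf q_t\ge(1-\gamma)\delta/(\gamma+2\delta)$. By Fano's inequality,
$$E\,D[\mu_1^{(t)}\|\pi_1^{(t)}]\ge\ln K-H[X_1^{(t)}|X_2^{(t)}]\ge q_t\ln K-\ln2.$$
Taking $\delta$ small and then $K$ large proves the claim. ∎

The recursion in Theorem 5 limits the exponential growth rate of the error to $\max\{1,\rho(A)\}$, so part 1 also identifies the worst-case rate. For two clusters with diagonal entries $1-\gamma$ and off-diagonal entries $\delta$, divergence is possible as soon as $\delta>\gamma$. This is so however small $\delta$ is, and although every projection error is at most $\delta(h_1+h_2)$.

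## Conditional weak interaction

Machines may also depend strongly on a shared variable $M$, such as the overall load. One then uses overlapping clusters $(M,X_i)$ and beliefs of the form $\pi(M)\prod_i\pi_i(X_i|M)$. The projection becomes $\psi=\varphi(M')\prod_i\varphi(X_i'|M')$. Throughout this section, $M',X_1',\dots,X_m'$ are independent given the current state.

We begin by sharpening the projection bound of BK99 for a pair of groups.

**Theorem 7** *For $m=2$ and any distribution of the current state,*
$$\begin{aligned}I[X_1';X_2'|M']\le{}&(1-\gamma_{11})(1-\gamma_{22})\,I[X_1;X_2|M]\\&+(1-\gamma_{12})H[X_1|M]+(1-\gamma_{21})H[X_2|M]\\&+H[M|M']+I[M';X_1,X_2|M].\end{aligned}$$

**Proof** Fix the value of $M$. By the triangle inequality, an influence matrix is given by $a_{12}=1-\gamma_{21}$ and $a_{11}=\min\{1,a_{12}+1-\gamma_{11}\}$, and symmetrically in the second row. Then $R_1$ is $\{1\}$ with probability $a_{11}-a_{12}$, is $\{1,2\}$ with probability $a_{12}$, and is otherwise empty. The set $R_2$ is analogous. Expanding (2) and using $H[X_1,X_2]\le H[X_1]+H[X_2]$ gives
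$$I[X_1';X_2']\le(a_{11}-a_{12})(a_{22}-a_{21})I[X_1;X_2]+a_{11}a_{21}H[X_1]+a_{22}a_{12}H[X_2].$$
Averaging over $M$ bounds $I[X_1';X_2'|M]$ by the first two lines of the claim. By the chain rule,
$$\begin{aligned}I[X_1';X_2'|M']&\le H[M|M']+I[X_1';X_2'|M,M']\\&\le H[M|M']+I[X_1';X_2'|M]+I[M';X_1',X_2'|M].\end{aligned}$$
Data processing bounds the last term by $I[M';X_1,X_2|M]$. ∎

Iterating this inequality over $d$ transitions gives the bound of BK99's Theorem 9 for such a pair, with two improvements. The constant 3 becomes 1. The term $H[M'|M]$ becomes $I[M';X_1,X_2|M]$, which is no larger, and is zero when $M$ evolves on its own.

We next bound the true error for any $m$. Suppose that $M$ evolves on its own, with transition model $Q$, and allow the sensor $g_i$ to depend on $(M,X_i)$. Put
$$\eta_i=1-\gamma[(M,X)\to X_i'],\qquad\eta=\sum_i\eta_i,\qquad\omega=\max_i\bigl(1-\gamma[X_i\to Y_i]\bigr).$$
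Let $A$ be an influence matrix for $X$ at every fixed value of $M$, and define $b$ as before. Truncating if necessary, we take $a_{ij}\le\eta_i$. Let $\lambda$ be the largest column sum of $A$, so that $\lambda\le\eta$.

**Theorem 8** *Suppose that $\mu^{(0)}=\pi^{(0)}$ and $\Lambda=(1-\omega)\lambda+\omega\eta<1$. Then, for every $T\ge1$,*
$$\frac1T\sum_{t=1}^TE\,D\bigl[\mu^{(t)}(\cdot|M^{(t)})\,\big\|\,\pi^{(t)}(\cdot|M^{(t)})\bigr]\le\frac{\sum_ib_i+\frac{\eta}{T}H[M^{(0)},\dots,M^{(T)}]}{1-\Lambda}.$$

**Proof** All expectations are under the true process, including the past evidence. Consider one step, from $(\mu,\pi)$ through $(\mu',\psi)$ to $(\mu^+,\pi^+)$, where $\mu'$ is the exact prediction. Let $e_i$, $p_i$ and $e_i^+$ be the expected local errors at these three stages, each computed conditionally on the current value of the shared variable. Define
$$\overleftarrow\pi(M|M')=\frac{\pi(M)Q(M'|M)}{\psi(M')},\qquad r=E\ln\frac1{\overleftarrow\pi(M|M')}.$$

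*Transition.* Repeat the proof of Lemma 4 with $Z=(M,M',X_{-i},X'_{-i})$. The reference distribution is now $\psi_i(\cdot|M')=\sigma P_i$, where $\sigma(z,x)=\overleftarrow\pi(z|M')\prod_j\pi_j(x_j|z)$. Lemma 1 applies with $M$ as an extra input of coefficient $\eta_i$. Every nonempty read set contains $M$. We therefore obtain (4), conditionally on $M$, with the additional term $\eta_ir$. Hence
$$p_i\le\eta_ir+(Ae)_i+b_i.\tag{5}$$

*Evidence.* Lemma 3(2), applied conditionally on $M'$, and Lemma 1, applied to the sensor, give
$$e_i^+=p_i-o_i,\qquad o_i=E\ln\frac{\mu'(Y_i|M',X'_{-i})}{\psi(Y_i|M')}\le\omega p_i.\tag{6}$$

*The shared variable.* Let $L=E\ln(1/\pi(M))$ and $L^+=E\ln(1/\pi^+(M'))$. By Bayes' rule,
$$L^+=L+H[M'|M]-r+E\ln\frac{\psi(Y)}{\psi(Y|M')}.$$
Nonnegativity of divergence gives $E\ln\psi(Y)\le E\ln\mu'(Y|M')$. Under $\mu'$ we have $H[Y|M']\ge\sum_iH[Y_i|M',X'_{-i}]$, by the chain rule and because $Y_i$ is independent of the other observations given $(M',X'_{-i})$. Since $\psi(Y|M')=\prod_i\psi(Y_i|M')$, it follows that
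$$L^+\le L+H[M'|M]-r+\sum_io_i.\tag{7}$$

*Summation.* Let $\mathsf P,\mathsf O,\mathsf R$ be the totals of $\sum_ip_i$, $\sum_io_i$ and $r$ over the first $T$ steps, and let $\mathsf H=H[M^{(0)},\dots,M^{(T)}]$. Since $L\ge0$ and initially $L=H[M^{(0)}]$, (7) gives $\mathsf R\le\mathsf H+\mathsf O$. The local errors vanish at time 0, and their total over times $1,\dots,T$ is $\mathsf P-\mathsf O$. By (5) and (6),
$$\mathsf P\le\eta(\mathsf H+\mathsf O)+\lambda(\mathsf P-\mathsf O)+T\sum_ib_i\le\Lambda\mathsf P+\eta\mathsf H+T\sum_ib_i.$$
By Lemma 3(1), the sum of divergences in the claim is at most $\mathsf P$. ∎

The conditional error is thus small when direct interactions are weak and $M$ has a low entropy rate. One might hope for the same conclusion without conditioning. That is false, because a slow variable also retains mistakes for a long time.

**Theorem 9** *For every $\epsilon\in(0,1/2]$ there is a system satisfying the hypotheses of Theorem 8, on domains independent of $\epsilon$, with $m=2$, $b=0$, $\Lambda\le2/3$ and $\Pr[M'\ne M\mid M]=\epsilon$, such that*
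$$\liminf_tE\,D[\mu^{(t)}(M)\|\pi^{(t)}(M)]>10^{-5}.$$

**Proof** Let $M=(z,u,v)$ consist of three bits. With probability $\epsilon$ a *switch* occurs, which flips $z$ and redraws $u,v$ uniformly. Otherwise $M$ is unchanged.

Each $X_i$ has a memory and a report, either of which may be blank. A nonblank memory is a pair $(z_i,u_i)$, and is *stale* if $z_i\ne z$. In each transition, cluster $i$ is independently *awake* with probability $1/3$. If it is not awake, both fields become blank. If it is awake, it stores the pre-transition $(z,u)$, and it issues a report exactly when its old memory was stale. Cluster 1 reports $u_1$ and cluster 2 reports $u_2\oplus v$, using pre-transition values. The evidence consists of the report fields. Initially $M$ is uniform and all fields are blank. We may take $A$ diagonal, and $\eta_i\le1/3$, so $b=0$ and $\Lambda\le2/3$.

Call the *pattern* the value of $z$, together with which fields are blank and which memories are stale. We claim that under every $\pi^{(t)}$, given the pattern, the bits $u$, $v$ and the stale bits $u_i$ are independent and uniform, and every other nonblank memory equals $(z,u)$.

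This holds initially. Assume it at time $t$, and condition on the old pattern, the switch indicator and the awake indicators. These determine the new pattern. In the marginal on $(M',X_i')$, the bits $u',v'$, any new stale bit, and any report bit are independent and uniform. Indeed, a new stale bit is the old $u$ after a switch, and a report bit involves the independent old bit $u_i$. The projection joins the two marginals independently given $M'$. So, given the new pattern, all these bits are independent and uniform under $\psi$. Conditioning on the reports preserves this for the remaining bits, which proves the claim. In particular, the algorithm's belief about $v$ is always uniform.

An observer can do better by guessing that $v$ is the exclusive-or of the latest simultaneous pair of reports, or $0$ if there is none. Let $G_t$ be the event that the last switch by time $t$ occurred in the transition into some time $\tau<t$, and that both clusters were awake in the transitions into $\tau$ and $\tau+1$. Then $\Pr[G_t]\to(1-\epsilon)/81$.

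On $G_t$ the guess is correct. Off $G_t$ it is $0$ or a value of $v$ from before the last switch, and is correct with probability $1/2$. The expected total variation distance between $\mu^{(t)}(v)$ and the uniform law is therefore at least $\Pr[G_t]/2$. By the inequalities of Pinsker and Jensen, the expected divergence is at least $\Pr[G_t]^2/2$. Its limit is at least $1/(2\cdot162^2)>10^{-5}$. ∎

In this example the projection bound of BK99 is $O(\epsilon\ln(1/\epsilon))$ at every step, while the true error stays bounded away from zero.

## Sparse interaction

We return to disjoint clusters and allow occasional strong interactions. BK99 propose merging the affected clusters and separating them after $d$ steps of weak interaction. We analyze the following version of that proposal. Both the transition model and the merges may depend on the evidence so far, which may include observed mode variables drawn independently of the state.

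The belief is a product over *blocks* of at most $k$ clusters. Each block has a counter, which is always zero for a single cluster. Let $h=\max_ih_i$, and fix $\gamma$, $\delta$ and $d\ge1$. A step has three phases.

1. Merge some blocks, giving each new block counter zero.
2. Perform a BK update with the blocks as clusters.
3. For each block of more than one cluster, increase its counter if the step was *quiet* for it, and reset the counter otherwise. If the counter reaches $d$, split the block into single clusters by taking marginals.

A step is quiet for $B$ if the transition model has an influence matrix over single clusters such that, for each $i\in B$, we have $a_{ii}\le1-\gamma$ and the off-diagonal sums of row $i$ and column $i$ are at most $\delta$.

We assume that the merges contain the strong interactions. That is, at each step the model has an influence matrix over the blocks with diagonal entries at most $1-\gamma$ and off-diagonal column sums at most $\delta$. There is no restriction on how often strong interactions occur.

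**Theorem 10** *Start with single clusters and $\mu^{(0)}=\pi^{(0)}$. Let $\theta\in(0,1)$ satisfy $k\theta^d\le1$ and $\kappa=(1-\gamma)/\theta+k\delta<1$. Then, for all $t$,*
$$E\,D[\mu^{(t)}\|\pi^{(t)}]\le mh\,\frac{2(k+1)\delta+\theta^d}{1-\kappa}.$$

**Proof** Write $\iota_i=I_\mu[X_i;X_{-i}]\le h$. In a quiet step for the block containing $i$, conditionally on the past,
$$E\,\iota_i^+\le(1-\gamma)\iota_i+2\delta h,\tag{8}$$
where $+$ denotes the value after the update. To see this, apply Lemmas 4 and 3(2) with $\bigotimes_j\mu_j$ in place of $\pi$, and note that the local error of a cluster is never less than its mutual information term.

Give a block $B$ with counter $n$ the weights $w_B=\max\{1,k\theta^{d-n}\}$ and $v_B=\theta^{d-n}$, and define
$$V=\sum_B\Bigl(w_Be_B+v_B\sum_{i\in B}\iota_i\Bigr).$$
Initially $V=0$. By Lemma 3(1), $D[\mu\|\pi]\le V$ at all times. Merging does not increase $V$, by the same lemma and because counter zero has the smallest weights, $1$ and $\theta^d$.

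Next consider the update and the change of counters. The new weights are determined before the new evidence arrives, and $w_B^+\le\min\{k,w_B/\theta\}$. Apply Lemmas 4 and 3(2) to the blocks. The column sum assumption gives $\sum_Bb_B\le2\delta mh$, and hence
$$E\sum_Bw_B^+e_B^+\le\frac{1-\gamma}{\theta}\sum_Bw_Be_B+k\delta\sum_Be_B+2k\delta mh\le\kappa\sum_Bw_Be_B+2k\delta mh.$$
For a cluster whose counter increases, (8) gives $E\,v_B^+\iota_i^+\le\kappa v_B\iota_i+2\delta h$. For every other cluster the new counter is zero, so $v_B^+\iota_i^+\le\theta^dh$.

Finally, a block that is about to split contributes $ke_B+\sum_{i\in B}\iota_i$ to $V$. For $i\in B$ we have $e_i=D[\mu_i\|\pi_i]+\iota_i\le e_B+\iota_i$. Splitting therefore raises $V$ by at most $\theta^dh$ per cluster of $B$. These clusters had their counter increased, so no cluster is charged $\theta^dh$ twice.

Altogether, one step gives
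$$E[V^{(t+1)}\mid\text{past}]\le\kappa V^{(t)}+mh\bigl(2(k+1)\delta+\theta^d\bigr).$$
Taking expectations and iterating proves the theorem. ∎

For example, suppose $\delta\le\gamma/(4k)$ and $d\ge(2/\gamma)\ln k$. Taking $\theta=1-\gamma/2$ bounds the expected true error per machine by
$$\frac{4h}{\gamma}\Bigl(2(k+1)\delta+e^{-\gamma d/2}\Bigr).$$
A waiting time of order $\gamma^{-1}\ln(1/\delta)$ thus makes the term due to strong interactions comparable to the term due to weak ones.

## Discussion and conclusions

Our results give a test for a proposed decomposition that can be read from the transition model. One forms an influence matrix and checks its spectral radius. Below one, the vector $(\mathrm{Id}-A)^{-1}b$ bounds the error of each cluster, whatever local sensors are installed. Above one, that matrix alone gives no time-uniform guarantee. What matters is the strength of interaction relative to the rate of forgetting, and a small projection error cannot replace this comparison.

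The analysis has limits. Our bounds are averages over the evidence, and they do not show the decay of error away from cluster boundaries that Rebeschini and van Handel obtain under their stronger hypotheses. At $\rho(A)=1$, Theorem 5 gives at most polynomial growth but does not decide boundedness. The divergent systems have domains that depend on $A$, so a prescribed small domain may allow a better threshold. We do not claim that the conditions of Theorems 8 and 10 are optimal, and Theorem 8 treats a single shared variable that evolves on its own. For deeper hierarchies, Theorem 9 shows that a small unconditional error will require more than slow evolution of the enclosing systems.
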